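# THE RISK OF THE ENTROPY MAXIMIZING ESTIMATOR AND AKAIKE'S CONJECTURE

Claude

*Autonomous unpublished manuscript*

## Summary

Consider a $p$-variate normal mean with unit covariance matrix and squared error loss. Akaike's entropy maximizing estimator is shown to improve on the observation under every prior $N(0,A^2I)$ if and only if $p\ge3$, which proves his conjecture, and to be minimax if and only if $p\ge4$. Its extension to a $p\times m$ matrix of means, $p\ge m$, is minimax for $p\ge4m+5$ and not minimax for $p\le m+2$. Apart from at most finitely many pairs $(p,m)$, the extension has the conjectured property exactly when $p\ge m+2$.

## 1. Introduction

The estimator of James and Stein [10] improves on $z\sim N(\xi,I_p)$ by shrinking it towards the origin. Akaike [1] obtained a shrinkage factor from the likelihood alone. He took the factor which is best when $\|\xi\|$ is known and inserted the maximum likelihood estimate of $\|\xi\|$ based on $w=\|z\|^2$. The result, his entropy maximizing estimator, has the form $(1-\tau(w)/w)z$, and he proved that

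$$\min(w,p-1)\le\tau(w)\le\min(w,p).\tag{1.1}$$

He evaluated it by the relative savings loss (RSL) of Efron and Morris [7]. This is less than 1 precisely when the Bayes risk under the prior $N(0,A^2I)$ is smaller than that of $z$. He found that $\mathrm{RSL}<1$ if $A<1$ or $p\ge6$, and conjectured that the same holds for all $A$ when $p\ge3$.

To our knowledge the conjecture has remained open, as has the question of minimaxity. Saxena and Alam [14] studied the estimate of $\|\xi\|^2$ for its own sake, and Beran [3] studied the best equivariant estimator as $p$ grows. The minimaxity theorem of Baranchik [2] does not apply, because $\tau$ decreases for $w>p$. Efron and Morris [8] allow some decrease, but their condition requires the unbiased estimate of the risk to be at most $p$ everywhere. We shall see that this fails for $p=3,4,5$.

In this paper both questions are settled. The estimator has smaller risk than $z$ at every $\xi$ when $p\ge4$. For $p=3$ it is not minimax, and yet the conjecture is true, even for every prior density which is non-increasing along rays from the origin.

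We also carry the method over to a $p\times m$ matrix of means, for which Efron and Morris [6] gave an explicit minimax estimator when $p\ge m+2$. Here Akaike's procedure calls for the maximum likelihood estimate of the noncentrality matrix of a Wishart distribution. The main idea is that (1.1) only expresses the second order conditions for a maximum of an invariant likelihood. In this form it extends to matrices, and it leads to the results in the Summary without any differentiation of the implicitly defined estimator.

## 2. Log likelihood and orbits

Let $z\sim N(\xi,I_n)$ and let $G$ be a closed subgroup of $O(n)$ with Haar probability $d\gamma$. The generalized entropy of the true distribution with respect to $N(\delta,I_n)$ is $-\|\delta-\xi\|^2/2$, so our criterion is the risk $R(\xi)=\mathrm E\|\delta-\xi\|^2$. Up to a term free of $\theta$, the log likelihood based on the orbit of $z$ is

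$$\ell(\theta)=\log\int\exp(z,\gamma\theta)\,d\gamma-\tfrac12\|\theta\|^2 ,$$

where $(\cdot,\cdot)$ is the inner product. Let $\hat\theta$ maximize $\ell$. All our results hold for any measurable choice of the maximizer. An asterisk will mark moments under the distribution of $\gamma$ proportional to $\exp(z,\gamma\hat\theta)\,d\gamma$.

When the orbit of $\xi$ is known, the best equivariant estimator is the posterior mean under the uniform distribution on that orbit. We therefore define the entropy maximizing estimator to be $\mathrm E_*\gamma\hat\theta$. For $G=O(p)$ this is the estimator of [1].

Put $Y=\gamma'z$. As is familiar in orbit estimation (Fan et al. [9]), the gradient and Hessian of $\ell$ at $\hat\theta$ are $\mathrm E_*Y-\hat\theta$ and $\mathrm{Cov}_*Y-I$. The gradient vanishes on the whole orbit $G\hat\theta$, so the Hessian annihilates its tangent space. Thus

$$\mathrm E_*Y=\hat\theta,\qquad \mathrm{Cov}_*Y\le I,\qquad(\mathrm{Cov}_*Y)k=k\quad\text{for $k$ tangent to $G\hat\theta$ at $\hat\theta$}.\tag{2.1}$$

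Since $\|Y\|=\|z\|$, taking the trace gives

$$\dim G\hat\theta\le\|z\|^2-\|\hat\theta\|^2\le n .$$

This extends (1.1) to every such group.

## 3. Maximizing the entropy for a matrix of means

Let $Z$ be a $p\times m$ matrix of independent normal variables with unit variances and mean $\Xi$. Assume $a=p-m\ge0$ and let $G=O(p)$ act from the left. Write $W=Z'Z$, and let $Z=\sum w_i^{1/2}x_iy_i'$ be the singular value decomposition, where almost surely $w_1>\dots>w_m>0$. For $h=(h_1,\dots,h_m)$ put

$$g_h=\sum h_iw_i^{-1/2}x_iy_i' .$$

With $S=\Theta W^{1/2}$ we have $\ell(\Theta)=\Phi(S)-\frac12\mathrm{tr}(S'SW^{-1})$. Here $\Phi$ is the cumulant generating function of the first $m$ columns of a Haar orthogonal matrix, and it depends only on the singular values $s_i$ of $S$. At a maximum the trace term cannot be lowered by rotating $S$ from the right. Hence $S'S$ commutes with $W$, and the corresponding singular values satisfy $s_1\ge\dots\ge s_m\ge0$.

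We may therefore choose the coordinates, and $\hat\Theta$ within its orbit, so that $Z$ and $\hat\Theta$ are diagonal and non-negative. Then $U=\gamma'$ has density proportional to $\exp\sum s_iU_{ii}$, which is invariant under transposition, and $Y_{ki}=w_i^{1/2}U_{ki}$. By (2.1) the first $m$ columns of $\mathrm E_*U$ form a diagonal matrix with entries $r_i=s_i/w_i$. The estimator is consequently

$$ZW^{-1}\hat\Theta'\hat\Theta=Z-g_\tau,\qquad \tau_i=w_i(1-r_i^2)=w_i\sum_{k=1}^pv_{ki},\tag{3.1}$$

where $v_{ki}=\mathrm{Var}_*U_{ki}=v_{ik}$.

The second relation of (2.1) gives $w_iv_{ki}\le1$. Apply the third to a rotation of the rows $i$ and $k\ne i$. With $s_k=0$ for $k>m$, it gives

$$\mathrm{Cov}_*(U_{ki},\,s_iU_{ki}-s_kU_{ik})=r_i .$$

For $k>m$ this says that $s_iv_{ki}=r_i$. For distinct $i,j\le m$, with $c_{ij}=\frac12\mathrm{Var}_*(U_{ij}+U_{ji})$, it says that

$$(s_i+s_j)v_{ij}=r_i+s_jc_{ij}=r_j+s_ic_{ij}.\tag{3.2}$$

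Adding these two equations with the weights $w_i$ and $w_j$, we get

$$(s_i+s_j)\{(w_i+w_j)v_{ij}-1\}=w_iw_j(r_i+r_j)c_{ij}\ge0.\tag{3.3}$$

Define

$$b_i=\sum_{j\ne i}\frac{w_i}{w_i+w_j},\qquad t_i=a+b_i,\qquad \bar t_i=a+\sum_{j=1}^m\min\Big(1,\frac{w_i}{w_j}\Big)\le p .$$

If $s_i=0$ then $\tau_i=w_i$. If $s_i>0$ then $w_iv_{ki}=1$ for $k>m$, and (3.1) and (3.3) give $\tau_i\ge t_i$. In either case $\tau_i\le\bar t_i$, since $v_{ij}\le1/\max(w_i,w_j)$. For later use we note that

$$\bar t_i-t_i=1+\sum_{j\ne i}\psi\Big(\frac{w_j}{w_i}\Big)\le\min\Big(\frac{m+1}2,\,1+b_i\Big),\qquad\psi(x)=\min\Big(1,\frac1x\Big)-\frac1{1+x}.\tag{3.4}$$

We next show that $\tau_i$ is close to $t_i$ when $w_i$ is large, provided that $p\ge2m+1$. The leading $m\times m$ block $V$ of a Haar orthogonal matrix has density proportional to $\det(I-V'V)^{(p-2m-1)/2}$ on $V'V<I$ (Eaton [5], Chapter 7). Let $S$ be a positive definite $m\times m$ matrix, bordered by zeros when it is the argument of $\Phi$. The substitution $V=I-S^{-1/2}HS^{-1/2}$ gives

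$$e^{\Phi(S)-\mathrm{tr}S}(\det S)^{(p-1)/2}=\text{const}\int e^{-\mathrm{tr}H}\det(H+H'-H'S^{-1}H)^{(p-2m-1)/2}\,dH ,$$

the integral being taken where the last matrix is positive definite.

That matrix is jointly concave in $(H,S)$, so the integrand is log-concave. Marginals of log-concave functions are log-concave (Prékopa [13]). Hence $\Phi(S)+\frac{p-1}2\log\det S$ is concave. Its Hessian at a diagonal $S$ yields

$$s_i^2v_{ii}\le p/2,\qquad s_is_jc_{ij}\le p/2,\tag{3.5}$$

and by continuity these remain true when some $s_k$ vanish.

Put $e_{ij}=\{v_{ij}-1/(w_i+w_j)\}^+$, so that $\tau_i-t_i\le w_i(v_{ii}+\sum_{j\ne i}e_{ij})$. Let $w_i>w_j$ and $\omega=1+w_j/w_i$. From $w_iv_{ij}\le1$ we have $w_ie_{ij}\le(\omega-1)/\omega$. By (3.2), $r_i-r_j=(s_i-s_j)c_{ij}\ge0$, and hence $2(s_i+s_j)\ge(r_i+r_j)(w_i+w_j)$. Then (3.3) and (3.5) give

$$r_j^2e_{ij}\le r_ir_je_{ij}\le p/(w_i+w_j)^2 .$$

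As $\tau_j\le p$, we have $1\le r_j^2+p/w_j$, and it follows that $w_i^2e_{ij}\le p/\omega^2+p/\omega$. Multiplying this by the bound for $w_ie_{ij}$, we get

$$w_j^3e_{ij}^2\le w_i^3e_{ij}^2\le p\,\frac{\omega^2-1}{\omega^3}\le\frac{2p}{3\sqrt3}<\Big(\frac58\Big)^2p .$$

In the same way $w_iv_{ii}\le1$ and $w_i^2v_{ii}\le p/2+p$, so that $w_i^3v_{ii}^2<(5/4)^2p$. Collecting these bounds, we have the following extension of (1.1).

**THEOREM 1.** *For $p\ge m$ the entropy maximizing estimator is $Z-g_\tau$, where*

$$\min(w_i,t_i)\le\tau_i\le\min(w_i,\bar t_i).$$

*If $p\ge2m+1$, then also $\tau_i-t_i\le\frac58(m+1)(p/w_i)^{1/2}$.*

## 4. Analysis of the estimator of a vector

Let $m=1$ and $p\ge3$. In terms of modified Bessel functions, $r(s)=\Phi'(s)=I_{p/2}(s)/I_{p/2-1}(s)$. The recurrence relations and the product formula (Watson [18], Sections 3.71 and 15.41) give

$$r'=1-r^2-(p-1)r/s,\qquad r(s)/s=\sum_k2/(s^2+j_k^2),$$

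where the $j_k$ are the positive zeros of $J_{p/2-1}$. Thus $r/s$ falls from $1/p$ to 0 with negative derivative, and the maximizing $s$ is unique.

For $w\le p$ we have $s=0$ and $\tau=w$. For $w>p$ we have $w=s/r$ and

$$\tau=w-sr=p-1+u,\qquad u=sr'/r\in(0,1).$$

With a dot denoting $s\,d/ds$, it follows that

$$\dot w=w(1-u),\qquad\dot u=(p-1+u)(1+u)-2uw,\tag{4.1}$$

and $(w,u)\to(p,1)$ as $s\to0$.

We bound this trajectory by a comparison argument of the kind used for Bessel ratios by Segura [15]. For a smooth $f$, the difference $F=w-f(u)$ satisfies

$$\dot F=(1-u+2uf')F+q,\qquad q=(1-u)f-f'\{(p-1+u)(1+u)-2uf\}.$$

Suppose the coefficient of $F$ is negative. If $q\le0$ and $f(1)\ge p$, then $F\le0$ throughout, because $F$ decreases wherever it is positive. Likewise $F>0$ if $q>0$ and $f(1)=p$. The coefficient is negative for each of the following choices.

| $p$ | $f(u)$ | $q(u)$ |
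|---|---|---|
| $p\ge3$ | $f_0=(p-1+u)(1+u)/(2u)$ | $(1-u)f_0$ |
| $p\ge4$ | $f_0+1-u$ | $-(1-u)^2(p-1-3u)/(2u)$ |
| $p=3$ | $1/u+16/7$ | $-4(1-2u)^2/(7u)$ |

Writing $u'=du/dw$ and using (4.1), we obtain

$$u'<0,\qquad 2uw>p-1\qquad(p\ge3),\tag{4.2}$$

$$wu'\ge-2u,\qquad2uw\le p+pu-(1-u)^2\qquad(p\ge4),\tag{4.3}$$

$$w\le1/u+16/7\qquad(p=3).\tag{4.4}$$

A consequence of (4.3) is $u\le p/(2w-p)$, which is the bound of [15], Theorem 5, in the present variables.

By the identity of Stein [16], the saving is $p-R(\xi)=\mathrm ED(w)$, where $D=\tau(2p-4-\tau)/w+4\tau'$. Here $D=2p-w>0$ for $w<p$, while

$$wD=(p-1)(p-3)-2u-u^2+4wu'\qquad(w>p).\tag{4.5}$$

The power series of $r$ gives $u'(p+)=-2/p$, so $D(p+)=p-4-8/p$. Thus $D$ takes negative values when $p\le5$.

*The case $p\ge6$.* By (4.3) and (4.5), $wD\ge15-11>0$ for $w>p$, so the saving is positive.

*The case $p=5$.* The distribution of $w$ is a mixture of the $\chi^2_{p+2j}$, $j\ge0$, so it suffices to treat each of these. For $w>5$ we have $wD\ge8-11u\ge(16w-95)/(2w-5)$. The function $k(w)=w^{j+1/2}e^{w/2}/(2w-5)$ increases on $w\ge5$. Therefore

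$$\int_0^\infty Dw^{j+3/2}e^{-w/2}dw\ge k(95/16)\int_5^\infty(16w-95)e^{-w}dw=k(95/16)\,e^{-5}>0 .$$

*The case $p=4$.* For $w>4$, (4.3) gives $wD\ge3-10u-u^2\ge2u(w-8)$. Also $3<2uw\le8$ by (4.2) and (4.3). Hence $w^2D\ge8(w-8)$ on $(4,8)$ and $w^2D\ge3(w-8)$ on $(8,\infty)$. With $w=2x$ and $k=j-1$, the mean of $D$ under $\chi^2_{4+2j}$ is at least a positive multiple of $L_1(k)-L_2(k)+L_3(k)$, where

$$L_1=4\int_0^2(4-x)x^{k+2}e^{-x}dx,\quad L_2=8\int_2^4(4-x)x^ke^{-x}dx,\quad L_3=3\int_4^\infty(x-4)x^ke^{-x}dx .$$

The ranges of integration show that $L_1/L_2$ decreases and $L_3/L_2$ increases with $k$. Positivity for all $k$ thus follows from three evaluations:

$$\begin{aligned}
L_1(2)&=800e^{-2}-96>12, & L_2(2)&=16e^{-2}+304e^{-4}<8,\\
L_1(3)+L_3(3)&=7232e^{-2}-960+768e^{-4}>32, & L_2(3)&=2048e^{-4}-128e^{-2}<21,\\
L_3(4)&=5544e^{-4}>101, & L_2(4)&=14784e^{-4}-1600e^{-2}<55.
\end{aligned}$$

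*The case $p=3$.* By (4.2) and (4.5), $D<-2/w^2$ for all $w>3$. Since $\Pr(w<3)$ is exponentially small in $\|\xi\|$, the saving is negative for large $\|\xi\|$.

Its integral over all $\xi$ is nevertheless positive. Put $\rho=w^{1/2}$. The range $\rho<\sqrt3$ contributes $21\sqrt3/5$ to $\int_0^\infty D\rho^2d\rho$. On the remaining range $D\rho^2=-u(2+u)+2\rho\,du/d\rho$, which contributes

$$-\int_0^1(2+2u)(\rho-\sqrt3)\,du-2\int_0^1\rho\,du .$$

These integrals are finite by (4.4), and Fubini's theorem gives

$$\frac1{8\pi}\int_{\mathbb R^3}\{3-R(\xi)\}\,d\xi=\frac12\int_0^\infty D\rho^2d\rho=\frac{18\sqrt3}5-\int_0^1(2+u)\rho\,du.\tag{4.6}$$

By (4.4) the last integral is at most

$$\int_0^1(2+u)\Big(\frac1u+\frac{16}7\Big)^{1/2}du=\frac{167}{64}\sqrt{\frac{23}7}+\frac{121\sqrt7}{256}\log\frac{4+\sqrt{23}}{\sqrt7}<6.234 ,$$

where the equality is obtained by putting $u=x^2$. As $18\sqrt3/5>6.235$, (4.6) is positive.

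The function $D$ changes sign once, from plus to minus, and the distributions of $w$ have a strictly monotone likelihood ratio in $\|\xi\|$. So if the saving is non-positive at one value of $\|\xi\|$, it is negative at all larger values. It follows that there is $\rho_0\in(0,\infty)$ such that the saving is positive for $\|\xi\|<\rho_0$ and negative for $\|\xi\|>\rho_0$.

Now let a prior density $\varphi$ be non-increasing along each ray from the origin. For a unit vector $e$,

$$\int_0^\infty\{3-R(\rho e)\}\varphi(\rho e)\rho^2d\rho\ge\varphi(\rho_0e)\int_0^\infty\{3-R(\rho e)\}\rho^2d\rho .$$

The right-hand side is positive if $\varphi(\rho_0e)>0$. If $\varphi(\rho_0e)=0$, any mass on the ray lies where the saving is positive. Hence the Bayes saving is positive.

The cases $p=1,2$ are included in the last part of Section 5, where $\mathrm{RSL}>1$ is shown for large $A$. Altogether we have the following result.

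**THEOREM 2.** *Let $m=1$.*

(i) *If $p\ge4$, then $R(\xi)<p$ for every $\xi$. If $p\le3$, the estimator is not minimax.*

(ii) *If $p=3$, then $R(\xi)-3$ changes sign exactly once as $\|\xi\|$ grows, from minus to plus. The Bayes risk is less than 3 for every prior density which is non-increasing along rays from the origin.*

(iii) *$\mathrm{RSL}<1$ for every $A>0$ if and only if $p\ge3$.*

## 5. Analysis of the estimator of a matrix

Put $N=Z-\Xi$ and assume for the present that $a\ge2$. The field $g_h$ moves only the singular values, in which Lebesgue measure has the density $\prod w_i^{a/2}\prod_{i<j}|w_i-w_j|$. Computing its divergence gives Stein's formula ([16]; see also Matsuda [12]):

$$\mathrm E(N,g_h)=\mathrm E\mathcal D(h),\qquad\mathcal D(h)=\sum_i\Big\{(a-1)\frac{h_i}{w_i}+2\frac{\partial h_i}{\partial w_i}\Big\}+2\sum_{i<j}\frac{h_i-h_j}{w_i-w_j}.\tag{5.1}$$

We apply it only to explicit $h$. For these, $g_h$ is locally Lipschitz on the matrices of full rank, and $\|g_h\|^2$ and the derivatives of $g_h$ are $O(1+\mathrm{tr}\,W^{-1})$. This is integrable when $a\ge2$, so a cut-off near $w_m=0$ justifies the integration by parts.

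Let

$$P=\sum_{i<j}\frac1{w_i+w_j},\qquad Q=\sum_{i<j}\sum_{k\ne i,j}\frac{w_k}{(w_i+w_k)(w_j+w_k)} .$$

Direct calculation gives

$$\sum\frac{b_i}{w_i}=2P,\quad\sum\frac{b_i^2}{w_i}=P+2Q,\quad\sum\frac{\partial b_i}{\partial w_i}=P,\quad\sum_{i<j}\frac{b_i-b_j}{w_i-w_j}=P+Q .$$

Consequently

$$\mathcal D(b)=\sum\{(a+\tfrac12)b_i+b_i^2\}/w_i,\tag{5.2}$$

$$pm-\mathrm E\|Z-g_t-\Xi\|^2=\mathrm E\sum\{a(a-2)+b_i+b_i^2\}/w_i.\tag{5.3}$$

*Minimaxity.* Let $p\ge4m+5$. Replacing $t_i$ by $t_i^\circ=\min(w_i,t_i)$ does not increase the risk, by the usual positive part argument (cf. Tsukuma [17]). Indeed, deleting a negative coefficient $k$ of $x_iy_i'$ changes the loss by $-k^2+2k\,x_i'\Xi y_i$. The reflection $x_i\to-x_i$ preserves $W$ and Lebesgue measure and multiplies the density by $\exp(-2w_i^{1/2}x_i'\Xi y_i)$, so $\mathrm E(x_i'\Xi y_i\mid W)\ge0$.

Passing from $t^\circ$ to $\tau$ changes the loss by

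$$\sum(\tau_i-t_i^\circ)\{\tau_i+t_i^\circ-2(Zy_i,Ny_i)\}/w_i.\tag{5.4}$$

We may assume that the last $a$ rows of $\Xi$ vanish, so that $Z$ and $N$ agree in these rows. Let $\sigma$ be the operator norm of the first $m$ rows of $N$. Then $(Zy_i,Ny_i)\ge-w_i^{1/2}\sigma$. The difference $\tau_i-t_i^\circ$ is non-negative, and is zero unless $w_i>t_i\ge a$. By Theorem 1 and (3.4), (5.4) is therefore at most

$$(m+1)\,T\,(p+\tfrac54p^{1/2}\sigma),\qquad T=\sum1/\max(w_i,a).$$

We use the Gaussian Poincaré inequality $\mathrm{Var}f\le\mathrm E\|\nabla f\|^2$ twice. Since $\|\nabla T\|^2\le4T^2/a$, it gives $\mathrm ET^2\le a(\mathrm ET)^2/(a-4)$. Together with $\mathrm E\sigma\le2m^{1/2}$ (Davidson and Szarek [4], Theorem II.13), it gives $\mathrm E\sigma^2\le4m+1$.

As $a\ge3m+5$, we have $(4m+1)a/(a-4)\le4m+19/3\le p+4/3$. The Schwarz inequality now yields $p^{1/2}\mathrm E(T\sigma)\le(p+2/3)\mathrm ET$. With (5.3) we obtain

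$$pm-R(\Xi)\ge\{a(a-2)-(m+1)(\tfrac94p+\tfrac56)\}\,\mathrm ET .$$

This is positive, because $a-2\ge3(m+1)$ and $a\ge(3p+5)/4$.

*The relative savings loss.* Let the entries of $\Xi$ be independent $N(0,A^2)$, and put $C=1/(1+A^2)$. The Bayes estimator is $(1-C)Z$, and the $l_i=Cw_i$ are the roots of a standard central Wishart matrix. The RSL is the excess of the Bayes risk over its minimum, divided by the same excess for $Z$. Thus

$$\mathrm{RSL}=\frac1{pm}\mathrm E\sum\frac{(\tau_i-l_i)^2}{l_i}.\tag{5.5}$$

The quantities $b_i,t_i,\bar t_i$ are unchanged when $w$ is replaced by $l$. For functions of $l$, (5.1) reads $\mathrm E\sum h_i=\mathrm E\mathcal D(h)$. In particular $\mathrm E\sum1/l_i=m/(a-1)$.

Suppose that infinitely many pairs $(p,m)$ with $a\ge2$ have $\mathrm{RSL}\ge1$ for some $A$. By what has just been proved they satisfy $a\le3m+4$. Put $B=\mathrm E\sum b_i^2/l_i$. By (5.2) and the Schwarz inequality,

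$$B\le\frac{m(m-1)}2\le\Big(a+\frac12\Big)\Big(\frac{Bm}{a-1}\Big)^{1/2}+B .$$

We can therefore choose a sequence of these pairs with $m\to\infty$, $a/m\to\alpha$ and $B/m^2\to\beta$. In the limit $\frac12\le(\alpha\beta)^{1/2}+\beta\le\frac54(\alpha+\beta)$, so

$$\alpha+\beta\ge0.4.\tag{5.6}$$

Put $\eta_i=(t_i-l_i)/l_i^{1/2}$. From (5.3) at $\Xi=0$, and from (5.1) with $h_i=l_i^{1/2}$, we get

$$\mathrm E\sum\eta_i^2\le m^2+2m-B,\qquad\mathrm E\sum\eta_i=\mathrm E\sum_{i<j}\Big\{\frac{l_i^{1/2}+l_j^{1/2}}{l_i+l_j}-\frac2{l_i^{1/2}+l_j^{1/2}}\Big\}\le0.\tag{5.7}$$

Put also $d_i=(\bar t_i-t_i)/l_i^{1/2}$ and $\kappa=0.3\,m^{1/2}$. We claim that

$$\mathrm E\sum\{(d_i-\kappa)^+\}^2=o(m^2).\tag{5.8}$$

By the theorem of Marčenko and Pastur [11], the empirical distribution of the $l_j/m$ converges weakly in probability to the law with density

$$\mu(y)=\frac{[\{4y-(y-\alpha)^2\}^+]^{1/2}}{2\pi y}\le\frac1{\pi y^{1/2}}\qquad(y>0).$$

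Since $\int_0^\infty\psi(y)y^{-1/2}dy=4-\pi$, we have, for every $x>0$,

$$x^{-1/2}\int\psi(y/x)\mu(y)\,dy\le4/\pi-1<0.3 .$$

Fix $\epsilon>0$. The functions $\psi(\cdot/x)$, $x\ge\epsilon$, are uniformly bounded and uniformly Lipschitz. By (3.4), with probability tending to 1 we have $d_i\le\kappa$ for all $i$ with $l_i\ge\epsilon m$. These $d_i$ never exceed $(m/\epsilon)^{1/2}$, so they contribute $o(m^2)$ to (5.8).

For the small roots take a smooth non-increasing $\chi$, equal to 1 on $[0,\epsilon m]$ and to 0 beyond $2\epsilon m$. Let

$$h_i=\sum_{k\ne i}\chi(l_k)\frac{l_i}{l_i+l_k}.$$

In $\mathcal D(h)$ the derivatives $\partial h_i/\partial l_i$ are non-negative, and so are the quotients $\{\chi(l_j)l_i-\chi(l_i)l_j\}/(l_i^2-l_j^2)$. Dropping them and using $a\ge2$, we find

$$\mathcal D(h)\ge\sum_k\chi(l_k)\Big\{\sum_{i\ne k}\frac1{l_i+l_k}+2\sum_{i<j;\ i,j\ne k}\frac{l_k}{(l_i+l_k)(l_j+l_k)}\Big\}\ge\sum_k\chi(l_k)\frac{b_k^2}{l_k}.$$

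Also $\sum h_i\le m\sum\chi(l_k)$, and $d_k^2\le2(1+b_k^2)/l_k$ by (3.4). With the bound on $\mu$ this gives

$$\mathrm E\sum\chi(l_k)d_k^2\le2m+2m\,\mathrm E\sum\chi(l_k)\le\{2\epsilon^{1/2}+o(1)\}m^2 .$$

Letting $\epsilon\to0$ proves (5.8).

Since $l_i\le w_i$, Theorem 1 shows that $(\tau_i-l_i)/l_i^{1/2}$ lies between $\min(0,\eta_i)$ and $\eta_i+d_i$, whatever the value of $A$. Its absolute value is thus at most

$$(\eta_i^2+2\kappa\eta_i^++\kappa^2)^{1/2}+(d_i-\kappa)^+ .$$

By (5.7), $2\mathrm E\sum\eta_i^+\le\mathrm E\sum|\eta_i|\le(m^3+2m^2)^{1/2}$. Minkowski's inequality and (5.5)–(5.8) now give

$$\limsup\ \sup_A\mathrm{RSL}\le\frac{1-\beta+0.3+0.09}{1+\alpha}<1 .$$

This is a contradiction, so there are at most finitely many such pairs.

*Small values of $a$.* Let $a\le1$. By (5.5), $\mathrm{RSL}\ge-1+\mathrm E(\tau_m^2/l_m)/(pm)$. The joint density of the roots shows that the density of $l_m$ near 0 is at least a positive multiple of $l^{(a-1)/2}$.

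If $a=1$, then $\tau_m\ge\min(l_m/C,1)$ and $\mathrm E(1/l_m)=\infty$. Hence $\mathrm{RSL}\to\infty$ as $C\to0$.

For $a=0$, note that $\Phi$ is even in $s_m$ with second derivative at most 1. Thus $s_m/w_m=r_m\le s_m$, which forces $s_m=0$ and $\tau_m=w_m$ when $w_m<1$. Then $\mathrm E(\tau_m^2/l_m)\ge\Pr(C/2<l_m<C)/(2C)$, and again $\mathrm{RSL}\to\infty$. In both cases the risk must exceed $pm$ at some $\Xi$.

Finally let $a=2$, and let $e_i$ denote the coordinate vectors. Take $\Xi=(Me_1,\dots,Me_{m-1},\xi)$, with $\xi$ supported on the last three coordinates. Let $z$ consist of the last three entries of the last column of $Z$. Fix $N$ and let $M\to\infty$. Then $w_i\sim M^2$ and $s_i\sim M^2$ for $i<m$. With a suitable choice of sign, $y_m\to e_m$ and $Zy_m\to(0,z')'$.

The value $s_m\in[0,w_m]$ maximizes $\log\mathrm E_0\exp(sU_{mm})-s^2/(2w_m)$, where $\mathrm E_0$ refers to the density proportional to $\exp\sum_{i<m}s_iU_{ii}$. Under this density the first $m-1$ columns of $U$ tend in probability to $e_1,\dots,e_{m-1}$. Given them, the $m$th column is uniform on the unit sphere of their orthogonal complement. The function being maximized therefore converges, uniformly on bounded sets, to the log likelihood of Section 4 for $p=3$, whose maximizer is unique.

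Hence $\tau_m\to\tau(\|z\|^2)$, while the other terms of $g_\tau$ tend to 0. Since $\|g_\tau\|^2\le pm$, dominated convergence shows that $pm-R(\Xi)$ tends to the three-dimensional saving at $\xi$. This is negative for large $\|\xi\|$. We have proved the following.

**THEOREM 3.** *Let $p\ge m$.*

(i) *If $p\ge4m+5$, then $R(\Xi)<pm$ for every $\Xi$. If $p\le m+2$, the estimator is not minimax.*

(ii) *For all but finitely many pairs $(p,m)$ with $p\ge m+2$, we have $\mathrm{RSL}<1$ for every $A>0$. For each pair with $p\le m+1$, $\mathrm{RSL}\to\infty$ as $A\to\infty$.*

## 6. Discussions

Theorem 2 accounts for the Monte Carlo results of [1]. For $p=3$ those experiments averaged over normal priors, and such averages hide the excess risk at large $\|\xi\|$. For $p=2$ the deterioration seen at large $A$ is real.

For $m\ge2$ two matters are left undecided. We have not determined whether the estimator is minimax for $m+3\le p\le4m+4$. Also, the proof of Theorem 3 (ii) does not identify the exceptional pairs, and we know of none. We make no claim that the estimator dominates the explicit estimators of [6] or [10].

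The risk comparisons for $p\ge4m+5$ and for large $m$ used nothing about $\tau$ beyond Theorem 1. They therefore hold for any numerical approximation of the estimator whose $\tau_i$ are kept within those bounds.
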